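\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem*{Claim}{Claim}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Etr}{\mathcal{E}_{tr}}
\newcommand{\Eood}{\mathcal{E}_{ood}}
\newcommand{\lab}{\operatorname{label}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Guarantee of the Counterfactual Supervision-based Information Bottleneck: Counterexamples, Corrections and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
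\maketitle

\begin{abstract}
The counterfactual supervision-based information bottleneck (CSIB) of Deng and Jia alternates entropy minimization with label queries in order to discard spurious features. Their main theorem asserts that CSIB achieves out-of-distribution (OOD) generalization in linear classification under three modes of spurious correlation. We show that the theorem is false as stated, and that no algorithm making finitely many label queries can satisfy it. We then give short proofs of two corrected versions. The first keeps CSIB unchanged and adds hypotheses that supply the steps taken for granted in the original argument. It treats all three modes with one conditional expectation and one entropy inequality. The second changes the algorithm and keeps the original hypotheses, adding only nondegenerate noise and, in one mode, orthogonal mixing. Neither addition can be dropped.
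\end{abstract}

\section{Introduction}
A classifier that uses spurious features can fit its training environments perfectly and still fail when those features change. For linear classification, Ahuja et al.\ \cite{ahuja} proposed choosing, among the accurate predictors, a representation of least entropy. This removes spurious features that are noisy copies of the invariant ones. Deng and Jia \cite{deng} observed that spurious features can also have the smaller entropy. Their CSIB algorithm perturbs an input along the learned features, asks a supervisor whether the label changes, and deletes the features if it does not. Their main result \cite[Theorem 3]{deng} states that this succeeds under three modes of spurious correlation. Its proof, the only one we know of, uses four entropy lemmas, a separate calculation for each mode, and block computations with singular value decompositions.

Our aim is a simpler proof. \emph{We do not prove the theorem as stated, because it is false.} We give simple proofs of two corrected statements instead.

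\textbf{Contributions.} We give two three-dimensional examples that meet every hypothesis of the theorem and on which CSIB has test error $1/2$, however ties are broken. We also show that changing the algorithm alone cannot save the statement (Theorem \ref{thm-imp}). We then write the three modes in one common form. For CSIB itself, this gives a short proof of the guarantee under explicit extra conditions (Theorem \ref{thm-csib}). For a variant that minimizes range instead of entropy, it gives the guarantee in all three modes, for discrete or continuous features and any label noise below $1/2$, under only the two conditions called for by Theorem \ref{thm-imp} (Theorem \ref{thm-range}). We use no lemma from \cite{ahuja} or \cite{deng}.

Section \ref{sec-bg} recalls the model and the algorithm, and Section \ref{sec-assp} gives the assumptions and the impossibility result. Section \ref{sec-fail} contains the counterexamples and Section \ref{sec-guar} the corrected guarantees. Sections \ref{sec-rel} and \ref{sec-conc} discuss earlier work and limitations. The theorems are proved in the appendix.

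\section{OOD generalization: background and formulations}\label{sec-bg}

\subsection{Formulations of OOD generalization}
\begin{Assumption}[Linear classification model \cite{ahuja,deng}]\label{a-sem}
The latent features $Z_{inv}\in\R^m$ and $Z_{spu}\in\R^o$ generate
\[
Y^*=\bm1(w^*_{inv}\cdot Z_{inv}),\qquad Y=Y^*\oplus N,\qquad X=S(Z_{inv},Z_{spu})\in\R^d .
\]
Here $d=m+o$, $S$ is invertible, $\bm1(a)$ is the indicator of $a\ge0$, and $N\sim\mathrm{Bernoulli}(q)$, $q<1/2$, is independent of $Z_{inv}$.
\end{Assumption}

An environment $e$ may change how the latent features are generated, but not $w^*_{inv}$, $q$ or $S$. We omit the superscript $e$ when the environment is fixed. The learner knows the law of $(X^e,Y^e)$ for $e$ in a finite set $\Etr$ and is tested on a set $\Eood$. A linear classifier $f(x)=\bm1(u\cdot x+b)$ has \emph{weight vector} $u$ and risk $R^e(f)=\mathbb P(f(X^e)\neq Y^e)$. Put
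\[
\I=S^{-T}(\R^m\times\{0\}),\qquad \theta=S^{-T}(w^*_{inv},0)\in\I .
\]
Thus $\I$ consists of the weight vectors that use only $Z_{inv}$. If $S$ is orthogonal, $\I^\perp$ consists of those that use only $Z_{spu}$. The supervisor answers a query $x$ with the ground truth $\lab(x)=\bm1(\theta\cdot x)$.

\begin{Definition}
An algorithm \emph{succeeds} if its output $f$ satisfies $R^e(f)=q$ for all $e\in\Eood$.
\end{Definition}

This is the conclusion at which the proof in \cite{deng} ends. The formal definition there asks that $f$ minimize $\max_{e\in\Eood}R^e(f)$. The two notions coincide when $N$ is independent of $X$ in the test environments, as it is in \cite{ahuja} and in all our negative results. Without some such restriction the minimax goal is unattainable for $q>0$, since a test environment may set a spurious coordinate to either $2Y-1$ or $1-2Y$.

\subsection{Background on IB-ERM and CSIB}
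For $\Phi\in\R^{c\times d}$ and a linear classifier $w$ on $\R^c$, information bottleneck-based empirical risk minimization (IB-ERM) with threshold $q$ is
\begin{equation}\label{eq-ib}
\min_{w,\Phi}\ \sum_{e\in\Etr}H(\Phi X^e)\qquad\text{s.t.}\qquad \frac1{|\Etr|}\sum_{e\in\Etr}R^e(w\circ\Phi)\le q .
\end{equation}
Here $H$ is Shannon entropy, taken to be $+\infty$ for a variable that is not discrete. A \emph{solution} is a minimizer of finite value, and statements about CSIB presuppose that the solutions it calls for exist.\footnote{Differential entropy $h$, also allowed in \cite{deng}, is ill suited to (\ref{eq-ib}), because shrinking $\Phi$ preserves feasibility. Shrinking drives $h(\Phi X)$ to $-\infty$. For data of finite variance, it drives the lower-bounded version $h(\Phi X+\zeta)$, with $\zeta$ Gaussian \cite{kirsch}, to $h(\zeta)$. That value is attained only by features that are constant in each environment, and these also minimize $H$.}

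Algorithm \ref{alg-csib} is Algorithm 1 of \cite{deng} written in the input space, with $\Pi_U$ the orthogonal projection onto $U$. In the notation of that paper, $U$ is the span of $V_1$ and $v=V_1(1,\dots,1)^T$. The lists kept there only convert reduced coordinates back to input coordinates.

\begin{algorithm}[h]
\caption{CSIB \cite{deng}, with a training input $x$ and a large number $M$}\label{alg-csib}
\begin{algorithmic}[1]
\State $L\gets\R^d$.
\State Solve (\ref{eq-ib}) over the matrices $\Phi$ whose rows lie in $L$.
\State Let $U$ be the row space of $\Phi$, and $v$ the sum of the right singular vectors spanning $U$.
\State Query the labels of $x^\pm=x-\Pi_Ux\pm Mv$.
\State If they agree, set $L\gets L\cap U^\perp$ and go to line 2. Otherwise return $w\circ\Phi$.
\end{algorithmic}
\end{algorithm}

\section{OOD generalization: assumptions and learnability}\label{sec-assp}

\subsection{Assumptions about the training environments}
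The next two assumptions collect Assumptions 2--6 of \cite{deng}, together with the separability in mode 2 that is required in the theorem. Exogenous variables are mutually independent.

\begin{Assumption}[Bounded, strictly separable invariant features]\label{a-bd}
In each training environment, the support of $Z_{inv}$ is bounded and avoids the hyperplane $w^*_{inv}\cdot z=0$.
\end{Assumption}

\begin{Assumption}[Spurious correlation]\label{a-mode}
One of the following holds throughout $\Etr$.
\begin{itemize}
\item Mode 1: $Z^e_{spu}\gets AZ^e_{inv}+W^e$.
\item Mode 2: $Z^e_{inv}\gets AZ^e_{spu}+W^e$, and $Z_{spu}$ linearly separates the two values of $Y^*$.
\item Mode 3: $Z^e_{spu}\gets Y^eW_1^e+(1-Y^e)W_0^e$.
\end{itemize}
In modes 1 and 2, $W^e$ is bounded and has mean zero, and it is either continuous or discrete with no constant component.
\end{Assumption}

The modes have a common form. Name the two blocks \emph{parent} and \emph{child}, with $(P,C)=(Z_{inv},Z_{spu})$ in modes 1 and 3 and $(P,C)=(Z_{spu},Z_{inv})$ in mode 2. In mode 3 put $A=0$ and $W=W_Y$. Then in each training environment $Y^*$ is a function of $P$, and
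\begin{equation}\label{eq-form}
C=AP+W,\qquad W\text{ is independent of }P\text{ given }Y,\text{ and also given }Y^* .
\end{equation}
Indeed, in modes 1 and 2 the triple $(P,Y^*,Y)$ is a function of $(P,N)$, which is independent of $W$. In mode 3, on the event $Y=y$ we have $W=W_y$, which is independent of $(P,Y)$. On the event $Y^*=y$ we have $W=W_{y\oplus N}$, which is independent of $(P,Y^*)$.

\begin{Definition}
The noise is \emph{nondegenerate} if there is no $b\ne0$ such that, in every training environment, $b\cdot W$ is almost surely constant given $Y$.
\end{Definition}
It suffices that, in one class of one environment, $W$ has a density or has independent nonconstant components.

\subsection{Assumptions about the OOD environments}
\begin{Assumption}[{\cite[Assumption 8]{deng}}]\label{a-ood}
Among linear classifiers of $Z_{inv}$, every minimizer of the average training risk also minimizes $R^e$ for each $e\in\Eood$.
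\end{Assumption}
With one training environment, this holds whenever $Z_{inv}$ keeps its law at test time. The statement under study is the following.

\begin{Claim}[{\cite[Theorem 3]{deng}}]
Under Assumptions \ref{a-sem}--\ref{a-ood}, CSIB succeeds.
\end{Claim}

These assumptions are too weak for any method that uses the same kind of supervision.

\begin{Theorem}[Impossibility with finitely many queries]\label{thm-imp}
Consider a possibly randomized algorithm that receives the training distributions, queries finitely many labels and returns a linear classifier. In each mode there is an instance satisfying Assumptions \ref{a-sem}--\ref{a-ood} on which it fails with probability one. In modes 1 and 3 the instance has orthogonal $S$. In mode 2 it has nondegenerate noise.
\end{Theorem}

\section{Failures of CSIB}\label{sec-fail}
CSIB can fail even when $S$ is the identity and the noise is nondegenerate.

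\subsection{Failures under the spurious correlations 1 and 2}
Let $s,t,\varepsilon$ be independent, with $s$ and $\varepsilon$ uniform on $\{-1,1\}$ and $t$ uniform on $\{-1,0,1\}$. Take one training environment, $S$ the identity, $W=\varepsilon$, and any $q<1/2$.

\begin{Example}[Mode 1]\label{ex-1}
Let $Z_{inv}=(3s+t,\ s)$, $w^*_{inv}=(1,0)$ and $A=(1,-3)$. Then $X=(3s+t,\ s,\ t+\varepsilon)$.
\end{Example}
\begin{Example}[Mode 2]\label{ex-2}
Let $Z_{spu}=(s,t)$, $w^*_{inv}=1$ and $A=(3,1)$. Then $X=(3s+t+\varepsilon,\ s,\ t)$.
\end{Example}

In both examples $\theta=(1,0,0)$, $|X_1|\ge1$ and $Y^*=\bm1(s)$. In the test environment, keep the law of $Z_{inv}$ and set every spurious coordinate equal to $X_1$. Assumptions \ref{a-sem}--\ref{a-ood} then hold.

One calculation covers both runs. In training, $X$ is an invertible linear image of $(s,t,\varepsilon)$. Write $\Phi X=a_ss+a_tt+a_\varepsilon\varepsilon$ with coefficients in $\R^c$. A feasible predictor must equal $Y^*$ almost surely, so $\Phi X$ determines $s$ and
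\[
H(\Phi X)=\log2+H(a_tt+a_\varepsilon\varepsilon)\quad
\begin{cases}
=\log2 & \text{if } a_t=a_\varepsilon=0,\\
=\log4 & \text{if } a_t=0,\ a_\varepsilon\ne0,\\
\ge\log6 & \text{if } a_t\ne0 .
\end{cases}
\]

\emph{Round 1.} The solutions are the nonzero multiples of $X_2=s$. The two queries have the same first coordinate, so their labels agree and $X_2$ is deleted.

\emph{Round 2.} Now $\Phi X=\alpha X_1+\beta X_3$ and $a_t=\alpha+\beta$. The solutions are therefore the nonzero multiples of $X_1-X_3$, which equals $3s-\varepsilon$ or $3s+\varepsilon$ and so is feasible. The queries have first coordinates $(x_1+x_3)/2\pm M/\sqrt2$. Since $|x_1+x_3|\le6$, their labels differ for every $M\ge5$, and CSIB stops.

The output is a function of $X_1-X_3$, which vanishes in the test environment. Its test risk is $1/2$, while $\bm1(X_1)$ has risk $q$. This disproves the Claim.

\subsection{Understanding the failures}
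The argument in \cite{deng} takes a large step along an invariant feature to change the label. This requires $\theta\cdot v\ne0$, which fails in the first round of Example \ref{ex-1}. The argument also applies its analysis of the first round to all later rounds, although a deletion need not preserve Assumption \ref{a-mode}. In Example \ref{ex-2} the surviving spurious feature $t$ no longer separates the classes. In both examples, the second round then uses a spurious feature to cancel part of the variation of an invariant one, and the two queries accept the mixture.

\section{Corrected guarantees}\label{sec-guar}

\subsection{Guarantee of CSIB}
Call the training data \emph{regular} if they satisfy Assumption \ref{a-mode} with nondegenerate noise and if, in mode 3, $W_0^e$ and $W_1^e$ have mean zero and $\mathbb P(N=1\mid X^e)<1/2$ almost surely. The last inequality is automatic when $q=0$, and also in modes 1 and 2.

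\begin{Theorem}[Guarantee of CSIB]\label{thm-csib}
Let Assumptions \ref{a-sem} and \ref{a-ood} hold with $S$ orthogonal. Suppose that in each round of CSIB:
\begin{enumerate}
\item[(i)] if $L=\I\oplus J$ with $\{0\}\ne J\subseteq\I^\perp$, then the training data, with only the spurious directions in $J$ retained, are regular;
\item[(ii)] if $U\subseteq\I$, then $\theta\cdot v\ne0$ and $M>\|\theta\|\|x\|/|\theta\cdot v|$.
\end{enumerate}
Then CSIB stops within $o+1$ rounds and succeeds.
\end{Theorem}

\begin{remark}
Each added hypothesis supplies a step of the proof in \cite{deng}. Orthogonality and the zero means in mode 3 are invoked in that proof, though absent from the statement. Nondegeneracy makes its entropy inequalities strict. The bound on $\mathbb P(N=1\mid X)$ justifies passing from risk at most $q$ to agreement with $Y^*$. Conditions (i) and (ii) close the two gaps described in Section \ref{sec-fail}.
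\end{remark}

In the following cases the conditions need not be checked along the run.

\begin{Corollary}\label{cor}
Let Assumptions \ref{a-sem}--\ref{a-ood} hold with $S$ orthogonal. Suppose the training data are regular, both values of $Y^*$ occur in them, and $o=1$ if the mode is 2. Fix how IB-ERM and the singular value decomposition break ties. Then CSIB succeeds for all large $M$, unless $w^*_{inv}$ is orthogonal to one nonzero vector determined by $S$ and the training distributions. For $m=1$ there is no exception.
\end{Corollary}

\subsection{A range bottleneck}
To remove conditions (i) and (ii), we compress first and impose accuracy only at the end. We measure a feature by its total range within classes,
\[
\rho(u)=\sum_{e\in\Etr}\ \sum_{y:\ \mathbb P(Y^e=y)>0}\operatorname{range}\,(u\cdot X^e\mid Y^e=y)\ \in[0,\infty],
\]
where the range is the essential supremum minus the essential infimum. The set $B=\{u:\rho(u)<\infty\}$ is a subspace, on which $\rho$ is a seminorm. The idea of extracting features one at a time by minimizing their range comes from blind source separation \cite{pham,vrins}.

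\begin{algorithm}[h]
\caption{Counterfactual supervision with a range bottleneck}\label{alg-range}
\begin{algorithmic}[1]
\State $V\gets\{0\}$.
\State For $k=1,\dots,\dim B$: choose $u_k$ minimizing $\rho(u)$ subject to $\dist(u,V)=1$, and set $V\gets V+\R u_k$.
\State Let $(u_k^*)$ be the dual basis of $B$, so that $u_j^*\cdot u_k$ is $1$ if $j=k$ and $0$ otherwise.
\State Let $K$ be the set of those $v$ among the $u_k$ and $u_k^*$ with $\lab(v)=\lab(-v)$.
\State Return a classifier of least average training risk with weight vector in $L=B\cap K^\perp$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[Guarantee of the range bottleneck]\label{thm-range}
Let Assumptions \ref{a-sem}--\ref{a-ood} hold with nondegenerate noise, and let $S$ be orthogonal if the mode is 2. Then Algorithm \ref{alg-range} succeeds, using at most $4d$ label queries.
\end{Theorem}

\begin{remark}
By Theorem \ref{thm-imp}, neither added hypothesis can be dropped, for this or any other algorithm with finitely many label queries. The algorithm is not told the mode, $m$ or $q$, and one training environment suffices. In line 4 one may query the counterfactuals $x\pm Mv$ instead, which gives the same set $K$ for large $M$.
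\end{remark}

\section{Related works}\label{sec-rel}

\subsection{Theory of OOD generalization}
\textbf{Based on the information bottleneck.} The model is due to Ahuja et al.\ \cite{ahuja}, building on invariant risk minimization \cite{irm}. So is the idea behind Theorem \ref{thm-csib}, that removing independent mean-zero noise preserves accuracy and lowers entropy. They apply it in mode 1. Deng and Jia \cite{deng} use it in all three modes, and contribute Assumption \ref{a-ood} and the use of counterfactual labels to delete directions. Our simplification consists of the common form (\ref{eq-form}), conditioning on $Y^*$, and following a subspace in place of block matrices. The conditioning also fills a gap in mode 3, where the two summands in the entropy inequality need not be independent.

\textbf{Based on queries.} The counting behind Theorem \ref{thm-imp} is a standard limitation of binary queries; see Kulkarni et al.\ \cite{kmt}. A halfspace can be learned approximately from synthesized queries \cite{chen}, and exactly from an oracle that returns counterfactual points rather than labels \cite{otto}. Here the oracle returns only labels, and the spurious weights must vanish exactly.

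\subsection{Methods of subspace recovery}
\textbf{Based on source separation.} Pham \cite{pham} and Vrins et al.\ \cite{vrins} separate bounded independent sources using the additivity of the range. Theorem \ref{thm-range} applies their principle within classes, to two blocks whose coordinates may be dependent, and uses label queries to decide what to delete.

\textbf{Based on several environments.} Wang et al.\ \cite{wang} recover the invariant subspace from changes in class-conditional moments across environments. Their approach needs no supervisor but does need more than one environment.

\section{Conclusion, limitations and future work}\label{sec-conc}
The stated guarantee of CSIB is false, but two corrected versions follow quickly from the conditional independence shared by the three modes. Neither is the original statement. Theorem \ref{thm-csib} keeps the algorithm, and its condition (i) is restrictive in mode 2 when there are several spurious coordinates. Theorem \ref{thm-range} stays close to the original hypotheses but concerns a different algorithm. Like the Claim, both assume exact distributions, exact optimization and a noiseless supervisor. The range is sensitive to outliers and line 4 of Algorithm \ref{alg-range} tests exact orthogonality, so a finite-sample version would need further work.

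\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Preliminary}
\begin{Lemma}\label{lem-ent}
If $T$ and $D$ are independent random vectors with $H(T+D)<\infty$, then $H(T)\le H(T+D)$, with equality only if $D$ is almost surely constant.
\end{Lemma}
\begin{proof}
Since $T+D$ is discrete, so are $T$ and $D$, by Fubini's theorem. We have $H(T)=H(T+D\mid D)\le H(T+D)$, with equality only if $T+D$ is independent of $D$. In that case $T+a$ has the same law for every atom $a$ of $D$. Two distinct atoms would make the law of $T$ invariant under a nonzero translation, giving it infinitely many atoms of equal mass.
\end{proof}

\begin{Lemma}\label{lem-ood}
Under Assumptions \ref{a-sem} and \ref{a-ood}, a classifier with weight vector in $\I$ and average training risk at most $q$ has risk $q$ in every $e\in\Eood$.
\end{Lemma}
\begin{proof}
In any environment, a classifier $g$ of $Z_{inv}$ has risk $q+(1-2q)\,\mathbb P(g(Z_{inv})\ne Y^*)$. The least risk of a linear one is therefore $q$, and Assumption \ref{a-ood} applies.
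\end{proof}

\subsection{Proof of Theorem \ref{thm-imp}}
\begin{proof}
Let $q=0$, $m=1$ and $w^*_{inv}=1$, and let $s,\varepsilon$ be independent uniform signs. We give families of instances indexed by $\alpha$. Each instance has one training environment, in which $Y=\bm1(s)$ and the law of $(X,Y)$ does not depend on $\alpha$.

\emph{Mode 2.} For $\alpha\in(2,3)$, let $Z_{spu}=s$, $Z_{inv}=\alpha s+\varepsilon$ and $X=(Z_{spu},Z_{inv}-\alpha Z_{spu})=(s,\varepsilon)$. The noise is nondegenerate and $\theta_\alpha=(\alpha,1)$.

\emph{Modes 1 and 3.} For $\alpha\in(0,\pi/2)$, let
\[
Z_{inv}=s\cos\alpha,\qquad Z_{spu}=\tfrac1{\sqrt2}(s\sin\alpha+\varepsilon,\ s\sin\alpha-\varepsilon).
\]
This is mode 1 with $W=(\varepsilon,-\varepsilon)/\sqrt2$. Since $s=2Y-1$, the same law arises in mode 3, using an independent copy of $\varepsilon$ for each class. With $p=(Z_{spu,1}+Z_{spu,2})/\sqrt2$, the orthogonal map
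\[
X=\Big(Z_{inv}\cos\alpha+p\sin\alpha,\ \ Z_{inv}\sin\alpha-p\cos\alpha,\ \ \tfrac1{\sqrt2}(Z_{spu,1}-Z_{spu,2})\Big)
\]
gives $X=(s,0,\varepsilon)$ and $\theta_\alpha=(\cos\alpha,\sin\alpha,0)$.

In the test environment, keep the law of $Z_{inv}$ and make $Z_{spu}$ an independent standard Gaussian. Assumptions \ref{a-sem}--\ref{a-ood} hold. A classifier of zero test risk has no weight on $Z_{spu}$, so its weight vector is a positive multiple of $\theta_\alpha$. Each output thus succeeds for at most one $\alpha$. Once the algorithm's randomness is fixed, its output is determined by a finite string of binary answers, so it succeeds for only countably many $\alpha$. By Fubini's theorem, for almost every $\alpha$ it fails with probability one.
\end{proof}

\subsection{Proof of Theorem \ref{thm-csib}}
\begin{proof}
\emph{Step 1: on regular data, every solution of (\ref{eq-ib}) ignores the child block.}
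With $\eta=\mathbb P(N=1\mid X)<1/2$, any classifier $f$ has risk $q+\mathbb E[(1-2\eta)\,|f(X)-Y^*|]$. So a predictor is feasible exactly when it equals $Y^*$ almost surely in every training environment. Take a solution, with $w(z)=\bm1(a\cdot z+b)$, and use (\ref{eq-form}) to write
\[
\Phi X=\Phi_PP+\Phi_CC=T+D,\qquad T=(\Phi_P+\Phi_CA)P,\quad D=\Phi_CW .
\]
The feature $T$ is the same linear function of $X$ in all environments. Given $Y^*$, the vector $D$ is independent of $P$ and has mean zero.

The score $a\cdot(T+D)+b$ is nonnegative when $Y^*=1$ and negative when $Y^*=0$. Since $Y^*$ is a function of $P$, the same is true of its conditional expectation given $P$, which is $a\cdot T+b$. Hence $T$ is feasible too. Both $T$ and $T+D$ determine $Y^*$, so Lemma \ref{lem-ent}, applied given $Y^*$, yields
\[
H(T)=H(Y^*)+H(T\mid Y^*)\le H(Y^*)+H(T+D\mid Y^*)=H(T+D).
\]
Minimality forces equality in every training environment. So $D$ is constant given $Y^*$, and the constant is its mean, zero. Nondegeneracy now gives $\Phi_C=0$.

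\emph{Step 2: the loop.}
Suppose a round starts with $L=\I\oplus J$ and $J\subseteq\I^\perp$, as the first one does. Then $U\subseteq\I$ or $U\subseteq J$. This is trivial if $J=\{0\}$, and otherwise follows from (i) and Step 1. The queried labels are determined by
\[
\theta\cdot x^\pm=\theta\cdot(x-\Pi_Ux)\pm M\,\theta\cdot v ,
\]
whose first term is at most $\|\theta\|\|x\|$ in absolute value. If $U\subseteq\I$, the labels differ by (ii), so CSIB stops, and it succeeds by Lemma \ref{lem-ood}. Otherwise $\{0\}\ne U\subseteq J$. Then $\theta\cdot v=0$, the labels agree, and $J$ is replaced by the smaller space $J\cap U^\perp$. This can happen at most $o$ times.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since both values of $Y^*$ occur, $\Phi=0$ is infeasible. By Step 1, in modes 1 and 3 the first round has $U\subseteq\I$. In mode 2 it has $U=\I^\perp$, so the second round has $U\subseteq L=\I$. In the round where $U\subseteq\I$, we have $v=S(v_0,0)$ for some $v_0\ne0$ determined by $S$ and the training distributions, and $\theta\cdot v=w^*_{inv}\cdot v_0$. If this is nonzero, as it must be for $m=1$, Theorem \ref{thm-csib} applies for large $M$.
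\end{proof}

\subsection{Proof of Theorem \ref{thm-range}}
\begin{proof}
The minima in line 2 exist. If $\ker\rho\not\subseteq V$, the value $0$ is attained. Otherwise, maximize $\dist(\cdot,V)$ over the compact unit sphere of the normed space $(B/\ker\rho,\rho)$ and rescale.

Since $X$ is an invertible linear image of $(P,\,C-AP)$, every $u\in\R^d$ splits uniquely and linearly as $u=u'+u''$, where $u'$ uses only $P$ and $u''$ uses only $W=C-AP$. Ranges of independent variables add, so (\ref{eq-form}) and nondegeneracy give
\begin{equation}\label{eq-add}
\rho(u)=\rho(u')+\rho(u''),\qquad\quad \rho(u'')=0\ \Longrightarrow\ u''=0 .
\end{equation}

\emph{Step 1: at every stage, $V'=\{z':z\in V\}$ is spanned by some of the vectors chosen so far.}
Assume this for the current $V$. In particular, $V$ contains both components of each of its elements. Let $u$ be the next vector, and put $\mu=\rho(u)$ and $\delta=\dist(\cdot,V)$. If $u'\in V$, then $V'$ does not change. If $u'\notin V$, it suffices to show that $u''=0$. For $\mu=0$ this follows from (\ref{eq-add}). For $\mu>0$, minimality gives $\rho\ge\mu\delta$ everywhere, so
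\[
\mu=\rho(u')+\rho(u'')\ \ge\ \mu\delta(u')+\mu\delta(u'')\ \ge\ \mu\delta(u)=\mu .
\]
Equality in the Euclidean triangle inequality, with $\delta(u')>0$, means that $u''-\lambda u'\in V$ for some $\lambda\ge0$. The component $u''$ of this vector then lies in $V$. Equality in the first inequality gives $\rho(u'')=\mu\delta(u'')=0$, and so $u''=0$.

\emph{Step 2: the queries.}
By (\ref{eq-add}), $B'$ consists of the vectors of $B$ that use only $P$. By Step 1 it is spanned by some of the $u_k$. Assumption \ref{a-bd} gives $\I\subseteq B$. In modes 1 and 3 we thus have $B'=\I$, and the duals of the remaining $u_k$ span $B\cap\I^\perp$. In mode 2, orthogonality of $S$ gives $B'=B\cap\I^\perp$. In either case, $B\cap\I^\perp$ is spanned by vectors tested in line 4.

A tested vector belongs to $K$ exactly when it is orthogonal to $\theta$. Since $\theta\in\I$, the set $K$ contains a spanning set of $B\cap\I^\perp$. Therefore $\theta\in L\subseteq\I$. The least training risk in line 5 is then $q$, attained by $\bm1(\theta\cdot x)$, and the output succeeds by Lemma \ref{lem-ood}. At most $2d$ vectors are tested, with two queries each.
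\end{proof}

\end{document}
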